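# When Do Remembered Half-spaces Accelerate Split Feasibility? A Worst-case Dichotomy and the Effect of Slack Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For the split feasibility problem with multiple output sets, we study the method that generates one half-space per iteration and projects exactly onto the input set intersected with the last $m$ half-spaces. Under an error bound with condition number $\kappa$, we determine, up to absolute constants, the worst-case number of iterations needed to halve the distance to the solution set. If the output sets are any number of copies of a proper closed convex set $K$, this number has order $\kappa/m+\kappa^{2/3}$ when $K$ is affine. For every other $K$ it has order $\kappa$, even with unlimited memory, and $O(\log^5\kappa)$ output sets suffice to force this. Adding suitably scaled slack variables gives the bound $O(\kappa/m+\kappa^{2/3})$ for arbitrary output sets. For $p$ linear inequalities over a polytope, the original method can need $2^{\Omega(p^{1/5})}$ iterations whatever its memory, while the slack version with memory $2p$ needs at most $2p$.

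**Keywords:** Split feasibility problem; Half-space relaxation; Memory; Error bound; Iteration complexity

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $H,H_1,\dots,H_p$ be real Hilbert spaces, let $F_j:H\to H_j$ be bounded linear operators, and let $C\subseteq H$ and $Q_j\subseteq H_j$ be non-empty closed convex sets. We seek a point

$$u^*\in\Omega:=C\cap\bigcap_{j=1}^pF_j^{-1}(Q_j)\neq\emptyset. \tag{1.1}$$

For $p=1$ this is the split feasibility problem of Censor and Elfving [3]. Several output sets were introduced by Reich et al. [16], and $C=\bigcap_iC_i$ gives the multiple-sets problem of Taddele and Sriwongsa [18]. We write $Y=H_1\oplus\dots\oplus H_p$, $F=(F_1,\dots,F_p)\ne0$ and $Q=Q_1\times\dots\times Q_p$.

Byrne's CQ algorithm [2] moves $u_t$ along $-F^*r_t$, where $r_t=(I-P_Q)Fu_t$, and then projects onto $C$. Yang [20] relaxed $C$ and $Q$ to half-spaces, and López et al. [12] introduced stepsizes proportional to $\|r_t\|^2/\|F^*r_t\|^2$. With proportionality factor one, the move along $-F^*r_t$ is the projection onto

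$$S_t=\{z\in H:\ell_t(z)\le0\}\supseteq\Omega,\qquad \ell_t(z)=\langle r_t,\ Fz-P_QFu_t\rangle. \tag{1.2}$$

Yu and Wang [21] proposed intersecting each relaxing half-space with its predecessor. Taddele and Sriwongsa [18] extended this to multiple output sets, proved strong convergence, and reported faster convergence in experiments. Their theorem does not quantify the gain.

Where the half-spaces are stored matters. If $Q_j$ is described by its distance function, the projection of $F_ju_t$ onto the current relaxing half-space is $P_{Q_j}F_ju_t$. This point already lies in all earlier relaxing half-spaces, so memory in the output space changes nothing. We therefore store the half-spaces (1.2) in the input space:

$$u_{t+1}=P_{C\cap S_t\cap S_{t-1}\cap\dots\cap S_{t-m+1}}(u_t). \tag{1.3}$$

Schemes of this kind are known as surrogate projection methods [8, 19], supporting half-space methods [13] and Polyak minorant methods [4]. Their usual linear rate assumes an error bound

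$$\|F\|^2\operatorname{dist}(u,\Omega)^2\le\kappa\operatorname{dist}(Fu,Q)^2\qquad\text{for all }u\in C. \tag{1.4}$$

It reads (see [4, Sect. 2.3])

$$\operatorname{dist}(u_{t+1},\Omega)^2\le(1-1/\kappa)\operatorname{dist}(u_t,\Omega)^2. \tag{1.5}$$

This bound does not depend on $m$, although the experiments in [4] show large gains from memory. Pang [13] proved superlinear convergence of related methods, but those results are local and finite-dimensional. This raises the following question.

**Question 1.1.** For which output sets do remembered half-spaces improve the order of the iteration count given by (1.5), and by how much?

Our answer has three parts.

(1) If the output sets are affine, $O(\kappa/m+\kappa^{2/3})$ iterations halve the distance to $\Omega$, for every closed convex $C$. This order is sharp.

(2) For every non-affine shape, including balls and half-spaces, memory improves the worst case by at most an absolute constant. Any $O(\log^5\kappa)$ non-affine output sets, with a large enough implied constant, admit an instance that shows this.

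(3) With suitably scaled slack variables, the bound in (1) holds for arbitrary output sets. For linear inequalities, this change of formulation can save a superpolynomial number of iterations.

When $C=H$ and $Q$ is a point, the hyperplane version of (1.3) is sequential subspace optimization [17]. The closest quantitative work we know is by Kuruzov et al. [9], on exact subspace minimization of unconstrained smooth strongly convex functions. They prove a lower bound of order $\kappa/m$ for short windows, and acceleration for windows of length of order $\sqrt\kappa$. Like their hard instances, our Example 4.1 consists of an initial segment followed by a cycle. Restarted accelerated level methods (see [11]) reach order $\sqrt\kappa$ by generating cuts at auxiliary averaged points. Our subject is the effect of memory alone.

We count iterations, with exact projections. The results concern (1.3), and do not cover the anchored iteration of [18] or methods that store a separate half-space for each output set.

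Sect. 2 contains the lemmas. Sect. 3 proves the main results and their corollaries. Sect. 4 gives the examples showing that (1) is sharp.

## 2. Preliminaries

We write $P_S$ for the metric projection onto $S$, $T^\circ$ for the polar of a cone $T$, and $v^+$ for the coordinatewise positive part of $v$.

**Lemma 2.1.** *(see [1]) Let $S$ be non-empty, closed and convex, and let $T$ be a non-empty closed convex cone.*

*(1) $y=P_Sx$ if and only if $y\in S$ and $\langle x-y,z-y\rangle\le0$ for all $z\in S$.*

*(2) $\|P_Sx-z\|^2+\|x-P_Sx\|^2\le\|x-z\|^2$ for all $z\in S$.*

*(3) $x=P_Tx+P_{T^\circ}x$.*

**Lemma 2.2.** *(see [5]) Let $G$ be a positive semidefinite quadratic form and let $n=k+1\ge2$. For all $x_0,\dots,x_k$,*

$$\sum_{i=1}^kG(x_i-x_{i-1})\ge2\Big(1-\cos\frac\pi n\Big)\Big[\sum_{i=0}^kG(x_i)-\frac1nG\Big(\sum_{i=0}^kx_i\Big)\Big],$$

*and the bracket is non-negative.*

This form follows from the scalar inequality by diagonalizing $G$ on the span of the $x_i$.

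**Lemma 2.3.** *(see [15]) At most $2d$ non-zero vectors in $\mathbb R^d$ can have pairwise non-positive inner products.*

The next lemma lets any non-affine set imitate a half-line. The fact about cones in its proof goes back to Gaddum [6].

**Lemma 2.4.** *Let $K$ be a non-empty closed convex set that is not affine. There are $b\in K$, a unit vector $\nu$ normal to $K$ at $b$, and a $2$-Lipschitz curve $\phi$ defined on $\mathbb R$ such that*

*(1) $\phi(s)=b+s\nu$ for $s\ge0$;*

*(2) $\phi(s)\in K$ for all $s\le0$ close enough to $0$;*

*(3) $\langle\nu,\phi(s)-b\rangle=s$ for all $s$.*

*Proof.* Choose $y\notin K$ in the closed affine hull of $K$. Put $b=P_Ky$ and $w=y-b\ne0$, and let $T$ be the closure of $\mathbb R_+(K-b)$. Then $w\in T^\circ$. By Lemma 2.1 (3), $-w=a+w'$ with $a\in T$ and $w'\in T^\circ$.

If $a=0$, then $\pm w\in T^\circ$, so $w\perp K-b$. This is impossible, because $w$ lies in the closed span of $K-b$. Thus $a\neq0$, and $-a=w+w'\in T^\circ$.

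Hence $\nu=-a/\|a\|$ is normal to $K$ at $b$, and $-\nu\in T$. By approximating $-\nu$ and rescaling, we find $e\in\mathbb R_+(K-b)$ with $\langle\nu,e\rangle=-1$ and $\|e\|\le2$. Define $\phi$ by (1) for $s\ge0$ and by $\phi(s)=b+|s|e$ for $s<0$. ∎

The following lemma is the core of the lower bound. It encodes the comparison of two integers below $2^L$ in $O(L^5)$ coordinates. It borrows from communication complexity the device of comparing binary prefixes through polynomial fingerprints (see [10]).

**Lemma 2.5.** *Let $L\ge1$ be an integer and $N=2^L$. There are $d\le3137L^5$ and $v_0,\dots,v_N\in\mathbb R^d$ with the following properties.*

*(1) $v_N=0$. For $t<N$, the first coordinate of $v_t$ is $1$ and $\|v_t\|^2\le17N$.*

*(2) For $t<N$ we have $\langle v_t^+,v_{t+1}\rangle=0$, and*

$$\langle v_t^+,v_s\rangle\ge\tfrac{13}{14}\quad(s\le t),\qquad -\tfrac1{14}\le\langle v_t^+,v_s\rangle\le0\quad(s>t).$$

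*(3) For $t\le N-2$ there are a set $J_t$ of coordinates and a number $\mu_t>0$ such that $v_t$ and $v_{t+1}$ agree outside $J_t$, and $\|v_s|_{J_t}\|^2\le\mu_t$ for all $s$. Moreover, $\sum_t\mu_t\le104N$.*

*Proof.* By Bertrand's postulate there is a prime $q\in[28L^2,56L^2]$. Put $\zeta=2L/q$, so that $L\zeta\le1/14$ and $\zeta^2q\le1/7$. Write $t<N$ in binary as $t=\sum_{i=1}^L\beta_i(t)2^{i-1}$, and define

$$R_{t,i}(X)=\sum_{l>i}\beta_l(t)X^l\in\mathbb F_q[X],\qquad \sigma_{t,i}=1+\sum_{i<l\le L,\ \beta_l(t)=0}l^{-2}\in[1,2).$$

Let $\chi_{t,i}\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of $R_{t,i}$. Let $\bar\chi_{t,i}$ be $q^{-1/2}$ times the indicator of the complement of this graph.

Set $d=1+Lq^2$ and $v_N=0$. For $t<N$, the vector $v_t$ consists of a first coordinate $1$ followed by $L$ blocks. Its $i$th block is

$$\begin{cases} i^{-1}(\chi_{t,i}-\zeta\bar\chi_{t,i}),&\beta_i(t)=0,\\ -i\,\sigma_{t,i}\,\chi_{t,i},&\beta_i(t)=1.\end{cases}$$

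This block has squared norm at most $4i^2$. Hence $\|v_t\|^2\le1+4L^3\le17N$, which proves (1).

The cases $s=t$ and $s=N$ of (2) are immediate. Otherwise, let $h$ be the highest position at which the digits of $s$ and $t$ differ. The $i$th block of $v_t^+$ is $i^{-1}\chi_{t,i}$ if $\beta_i(t)=0$, and is zero otherwise. We split $\langle v_t^+,v_s\rangle$ into three parts.

- The first coordinate and the blocks $i>h$ together contribute $\sigma_{t,h}$.
- Block $h$ contributes $0$ if $s<t$. If $s>t$, it contributes $-\sigma_{t,h}$, because $\chi_{s,h}=\chi_{t,h}$ and $\sigma_{s,h}=\sigma_{t,h}$.
- For $i<h$, the polynomials $R_{t,i}$ and $R_{s,i}$ are distinct and have degree at most $L$. Thus $\gamma:=\langle\chi_{t,i},\chi_{s,i}\rangle\le L/q=\zeta/2$. Block $i$ contributes $0$, $i^{-2}(\gamma-\zeta(1-\gamma))$ or $-\sigma_{s,i}\gamma$, and each of these lies in $[-\zeta,0]$.

Since $L\zeta\le1/14$, the inequalities in (2) follow. If $s=t+1$, then $\beta_i(t)=1$ for all $i<h$, so the third part vanishes and the sum is $0$.

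For (3), let $h(t)$ be the position of the lowest zero digit of $t$, and let $J_t$ consist of the blocks $1,\dots,h(t)$. We may take $\mu_t=4h(t)^3$. Exactly $N2^{-h}$ values of $t$ have $h(t)=h$, and $\sum_{h\ge1}h^32^{-h}=26$. ∎

## 3. The Algorithm and its convergence analysis

Multiplying the norm of $H$ by a constant changes neither the projections nor (1.4). In this section we therefore assume that $\|F\|=1$.

> **Algorithm 1: Projection onto the last $m$ half-spaces**
>
> **Step 0.** Choose $m\in\{1,2,\dots,\infty\}$ and $u_0\in C$. Set $t:=0$.
>
> **Step 1.** Form $S_t$ by (1.2) and compute
> $$u_{t+1}=P_{\Gamma_t}u_t,\qquad \Gamma_t=C\cap\bigcap_{\max\{0,\,t-m+1\}\le s\le t}S_s.$$
>
> **Step 2.** Set $t:=t+1$ and go to Step 1.

**Remark 3.1.** Put $D_t=\operatorname{dist}(u_t,\Omega)^2$. Since $\Omega\subseteq\Gamma_t$, the algorithm is well defined, and Lemma 2.1 (2) gives

$$\|u_{t+1}-u_t\|^2\le D_t-D_{t+1}. \tag{3.1}$$

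From $\ell_t(u_t)=\|r_t\|^2$ and $\ell_t(u_{t+1})\le0$ we get $\|u_{t+1}-u_t\|\ge\|r_t\|$. Together with (1.4), this recovers (1.5).

The *halving time* of a run is the least integer $T\ge1$ such that

$$\operatorname{dist}(u_{t+T},\Omega)\le\tfrac12\operatorname{dist}(u_t,\Omega)\qquad\text{for all }t\ge0.$$

Let $T_m(\kappa,K)$ be the largest halving time of Algorithm 1 over all problems (1.1) that satisfy (1.4) and have $Q_1=\dots=Q_p=K$. Here $p,H,F,C$ and $u_0$ are arbitrary.

**Theorem 3.2.** *Let $K$ be a non-empty, closed, convex, proper subset of a real Hilbert space. Let $\kappa>1$ and $1\le m\le\infty$.*

*(1) If $K$ is not affine, then*

$$10^{-5}\kappa\le T_m(\kappa,K)\le3\kappa.$$

*(2) If $K$ is affine, then*

$$\max\Big\{\frac\kappa{4m},\ \frac{\kappa^{2/3}}{24}\Big\}\le T_m(\kappa,K)\le\frac{2\kappa}m+4\kappa^{2/3}.$$

We first prove two more precise statements, in which the output sets need not be equal.

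**Theorem 3.3.** *Let $L\ge1$ be an integer and $N=2^L$. Let $Q_1,\dots,Q_p$ be non-empty closed convex sets, at least $3137L^5$ of which are not affine. Then there are $H$, $F$, a polytope $C$ and $u_0\in C$ such that*

*(1) $\Omega$ is a single point and (1.4) holds with $\kappa=4\cdot10^4N$;*

*(2) Algorithm 1 generates the same iterates for every $1\le m\le\infty$;*

*(3) $\operatorname{dist}(u_t,\Omega)>\frac12\operatorname{dist}(u_0,\Omega)$ for all $t<N$.*

*Proof.* We prescribe points $u_0,\dots,u_N$, take their convex hull as $C$, and show that the algorithm visits them in order.

*Construction.* Take $d,v_t,J_t,\mu_t$ from Lemma 2.5, and number the sets so that $Q_1,\dots,Q_d$ are not affine. For $j\le d$, take $b_j,\nu_j,\phi_j$ from Lemma 2.4. Choose $\tau>0$ so small that $\phi_j(\tau v_{t,j})\in Q_j$ whenever $v_{t,j}\le0$. Define $y_t\in Y$ by

$$y_{t,j}=\phi_j(\tau v_{t,j})\qquad(j\le d).$$

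For $j>d$, let $y_{t,j}$ be a point of $Q_j$ independent of $t$.

Put $\omega_{-1}=0$ and

$$\omega_t=32\mu_t+\tfrac12\omega_{t-1}\quad(0\le t\le N-2),\qquad\omega_{N-1}=10^4N.$$

Then $\sum_{t\le N-2}\omega_t\le64\sum_t\mu_t\le6656N$. Choose orthogonal vectors $g_0,\dots,g_{N-1}\in\mathbb R^N$ with $\|g_t\|^2=\tau^2\omega_t$, and put $g_{-1}=0$. Define

$$x_N=0,\qquad x_t=x_{t+1}+g_t+g_{t-1}\quad(0\le t<N).$$

Finally, set

$$H=\mathbb R^N\oplus Y,\qquad F(x,y)=y,\qquad u_t=(x_t,y_t),\qquad C=\operatorname{conv}\{u_0,\dots,u_N\}.$$

*Distances and the error bound.* For $t<N$ we have $x_t=g_{N-1}+2\sum_{l=t}^{N-2}g_l+g_{t-1}$ and $\|y_t-y_N\|^2\le68\tau^2N$. Hence

$$10^4N\tau^2\le\|u_t-u_N\|^2\le(10^4+4\cdot6656+68)N\tau^2<4\cdot10^4N\tau^2. \tag{3.2}$$

Let $u=\sum_t\lambda_tu_t$ be a convex combination. By Lemma 2.5 (1), $F_1u=b_1+\tau(1-\lambda_N)\nu_1$, so $\operatorname{dist}(Fu,Q)\ge\tau(1-\lambda_N)$. Since $Fu_N\in Q$, it follows that $\Omega=\{u_N\}$. Also, (3.2) gives

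$$\|u-u_N\|^2\le4\cdot10^4N\tau^2(1-\lambda_N)^2.$$

This proves (1). Once the $u_t$ are identified as the iterates, (3) follows from (3.2).

*The half-spaces.* The $j$th component of the residual at $u_t$ is $\tau v_{t,j}^+\nu_j$ for $j\le d$, and is zero for $j>d$. Whenever it is non-zero, $P_{Q_j}y_{t,j}=b_j$. By Lemma 2.4 (3),

$$\ell_t(u_s)=\tau^2\langle v_t^+,v_s\rangle. \tag{3.3}$$

Lemma 2.5 (2) now gives

$$u_{t+1}\in C\cap S_0\cap\dots\cap S_t\subseteq\Gamma_t. \tag{3.4}$$

*The projections.* Let $t\le N-2$. Since $\omega_{t-1}\le2\omega_t$, orthogonality gives

$$\langle x_t-x_{t+1},x_s-x_{t+1}\rangle\ \begin{cases}\le\tau^2(\omega_t+2\omega_{t-1})\le5\tau^2\omega_t,&s\le t,\\=-\tau^2\omega_t,&s\ge t+2.\end{cases}$$

The vector $y_t-y_{t+1}$ is supported in $J_t$, and each $\phi_j$ is $2$-Lipschitz. By Lemma 2.5 (3),

$$|\langle y_t-y_{t+1},y_s-y_{t+1}\rangle|\le(4\tau\sqrt{\mu_t})^2\le\tfrac12\tau^2\omega_t.$$

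Therefore $\langle u_t-u_{t+1},u_s-u_{t+1}\rangle$ is at most $\frac{11}2\tau^2\omega_t$ for $s\le t$, and at most $-\frac12\tau^2\omega_t$ for $s\ge t+2$. By (3.3) and Lemma 2.5 (2), the number $7\omega_t\ell_t(u_s)$ is at least $\frac{13}2\tau^2\omega_t$ and $-\frac12\tau^2\omega_t$ in these two cases. Both quantities vanish for $s=t+1$. Taking convex combinations, we obtain

$$\langle u_t-u_{t+1},z-u_{t+1}\rangle\le7\omega_t\,\ell_t(z)\qquad\text{for all }z\in C. \tag{3.5}$$

The right side is non-positive on $\Gamma_t\subseteq C\cap S_t$. By (3.4) and Lemma 2.1 (1), $P_{\Gamma_t}u_t=u_{t+1}$.

For $t=N-1$, (3.3) and Lemma 2.5 (2) give $C\cap S_{N-1}=\{u_N\}$, so the same conclusion holds. The sequence is constant from then on. This proves (2). ∎

The proof applies to any closed convex $\Gamma_t$ lying between $C\cap S_0\cap\dots\cap S_t$ and $C\cap S_t$. Thus no rule for selecting or aggregating the old half-spaces changes this trajectory.

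**Theorem 3.4.** *Assume that all $Q_j$ are affine and that (1.4) holds with $\kappa>1$. Let $k$ be an integer with $1\le k\le\min\{m,\kappa^{1/3}\}$. Then, for all $t\ge0$,*

$$\operatorname{dist}(u_{t+k+1},\Omega)\le\Big(\frac{\kappa-1}{\kappa+k}\Big)^{k+1}\operatorname{dist}(u_t,\Omega). \tag{3.6}$$

*In particular, the halving time is at most $2\kappa/m+4\kappa^{2/3}$.*

*Proof.* Let $A=P_{(Q-Q)^\perp}F$. For any $z\in\Omega$ we have $(I-P_Q)Fu=A(u-z)$. Hence $\ell_s(u_t)=\langle r_s,r_t\rangle$, and

$$\langle r_s,r_t\rangle\le0\qquad(1\le|s-t|\le m). \tag{3.7}$$

Since $\|A\|\le1$, the form $G(x)=\|x\|^2-\|Ax\|^2$ is positive semidefinite. Put

$$n=k+1,\qquad\rho=\frac{\kappa-1}{\kappa+k},\qquad f_t=\|r_t\|^2,\qquad\delta_t=\|u_t-u_{t-1}\|^2,$$

$$V_t=D_t-f_t,\qquad W_t=(2\rho-1)D_t+f_t.$$

We have $n^3\le4(k^3+k)$, and $\sin x\ge2\sqrt2x/\pi$ on $[0,\pi/4]$. Therefore

$$1-\rho=\frac n{\kappa+k}\le\frac4{n^2}\le1-\cos\frac\pi n. \tag{3.8}$$

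*One step.* For $z\in\Omega$, write $e_t=u_t-z$. Expanding the square and using (3.7), we get for $t\geq1$

$$0\le G(e_t-\rho e_{t-1})\le\rho\delta_t+(1-\rho)\|e_t\|^2-\rho(1-\rho)\|e_{t-1}\|^2-f_t-\rho^2f_{t-1}. \tag{3.9}$$

Take $z=P_\Omega u_t$, so that $\|e_t\|^2=D_t$ and $\|e_{t-1}\|^2\ge D_{t-1}$. With (3.1), this gives

$$W_t\le\rho^2V_{t-1}. \tag{3.10}$$

*A window of $k$ steps.* Fix $s\ge0$. Let $\bar u\in C$ be the convex combination of $u_s,\dots,u_{s+k}$ with weights proportional to $1,\rho^{-1},\dots,\rho^{-k}$, and now take $z=P_\Omega\bar u$. For $0\le i\le k$ put

$$x_i=\rho^{-i}e_{s+i},\qquad E_i=\|x_i\|^2,\qquad\varphi_i=\rho^{-2i}f_{s+i},\qquad\hat D_i=\rho^{-2i}D_{s+i}\le E_i.$$

The sum $X=\sum_ix_i$ is a multiple of $\bar u-z$. Thus (1.4), applied at $\bar u$, gives $\|X\|^2\le\kappa\|AX\|^2$. By (3.7),

$$G(X)\le(\kappa-1)\|AX\|^2\le(\kappa-1)\sum_{i=0}^k\varphi_i.$$

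Since $(1-\rho)\big(1+\frac{\kappa-1}n\big)=1$, Lemma 2.2 and (3.8) yield

$$2(1-\rho)\sum_{i=0}^kE_i-2\sum_{i=0}^k\varphi_i\le\sum_{i=1}^kG(x_i-x_{i-1}).$$

By (3.9), the right side is at most

$$\sum_{i=1}^k\Big[\rho^{1-2i}\delta_{s+i}+(1-\rho)E_i-\frac{1-\rho}\rho E_{i-1}-\varphi_i-\varphi_{i-1}\Big].$$

When all terms containing the $E_i$ are moved to the left, each $E_i$ has coefficient at least $1-\rho>0$. The resulting inequality therefore remains true with $\hat D_i$ in place of $E_i$. Moreover, (3.1) gives $\rho^{1-2i}\delta_{s+i}\le\hat D_{i-1}/\rho-\rho\hat D_i$. Hence

$$2(1-\rho)\sum_{i=0}^k\hat D_i-2\sum_{i=0}^k\varphi_i\le\sum_{i=1}^k\big[\hat D_{i-1}+(1-2\rho)\hat D_i-\varphi_i-\varphi_{i-1}\big].$$

The terms with index $0<i<k$ cancel, leaving $\hat D_k-\varphi_k\le(2\rho-1)\hat D_0+\varphi_0$. That is,

$$V_{s+k}\le\rho^{2k}W_s. \tag{3.11}$$

*Conclusion.* Applying (3.10) and (3.11) in both orders gives

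$$V_{t+n}\le\rho^{2k}W_{t+1}\le\rho^{2n}V_t,\qquad W_{t+n}\le\rho^2V_{t+k}\le\rho^{2n}W_t.$$

Since $V_t+W_t=2\rho D_t$, adding these proves (3.6).

Finally, take $k=\min\{m,\lfloor\kappa^{1/3}\rfloor\}$. Then $\rho^n\le\exp(-n^2/(2\kappa))$, so the halving time is at most

$$n\lceil2\kappa/n^2\rceil\le2\kappa/n+n\le2\kappa/m+4\kappa^{2/3}.\qquad∎$$

*Proof of Theorem 3.2.* By (1.5), the halving time never exceeds $\lceil\kappa\ln4\rceil\le3\kappa$. The lower bound in (1) is trivial for $\kappa<8\cdot10^4$. Otherwise, apply Theorem 3.3 with the largest $L$ such that $4\cdot10^4\cdot2^L\le\kappa$. It gives $T_m(\kappa,K)\ge2^L>\kappa/(8\cdot10^4)$.

The upper bound in (2) is Theorem 3.4. The lower bound is proved in Sect. 4. ∎

### 3.1. Corollaries

Theorem 3.4 places no restriction on the closed convex set $C$. We can therefore move the output sets into the input set, in the spirit of Pierra's product space [14]. Problem (1.1) is equivalent to

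$$\text{find }(u,v)\in C\times Q\text{ such that }Fu-v=0. \tag{3.12}$$

Applying Algorithm 1 to (3.12) in $H\oplus Y$ gives the following method.

> **Algorithm 2: The method with slack variables**
>
> **Step 0.** Choose $m$ and $u_0\in C$. Set $v_0=P_QFu_0$ and $t:=0$.
>
> **Step 1.** Let $(u_{t+1},v_{t+1})$ be the projection of $(u_t,v_t)$ onto
> $$\{(u,v)\in C\times Q:\ \langle Fu_s-v_s,\ Fu-v\rangle\le0\ \text{ for }\max\{0,t-m+1\}\le s\le t\}.$$
>
> **Step 2.** Set $t:=t+1$ and go to Step 1.

**Corollary 3.5.** *Let the output sets in (1.1) be arbitrary non-empty closed convex sets.*

*(1) If $\|F\|=1$ and (1.4) holds with $\kappa\ge1$, there is an integer $T\le20(\kappa/m+\kappa^{2/3})$ such that Algorithm 2 satisfies*

$$\operatorname{dist}(u_t,\Omega)\le\sqrt2\cdot2^{-\lfloor t/T\rfloor}\operatorname{dist}(u_0,\Omega)\qquad(t\ge0).$$

*(2) If $\dim Y=d<\infty$ and $m\ge2d$, then Algorithm 2 gives $u_{2d}\in\Omega$. No error bound is needed for this.*

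*Proof.* Let $\tilde\Omega$ be the solution set of (3.12). Take $(u,v)\in C\times Q$ and $z=P_\Omega u$. Then $(z,Fz)\in\tilde\Omega$, and

$$\|u-z\|\le\sqrt\kappa\,\|Fu-v\|,\qquad\|v-Fz\|\le(1+\sqrt\kappa)\|Fu-v\|.$$

Hence $\operatorname{dist}((u,v),\tilde\Omega)^2\le5\kappa\|Fu-v\|^2$. The operator $(u,v)\mapsto Fu-v$ has squared norm at most $2$, so (3.12) satisfies (1.4) with constant $10\kappa$. Theorem 3.4 bounds its halving time by $20(\kappa/m+\kappa^{2/3})$. Part (1) now follows from

$$\operatorname{dist}(u_t,\Omega)\le\operatorname{dist}((u_t,v_t),\tilde\Omega),\qquad\operatorname{dist}((u_0,v_0),\tilde\Omega)\le\sqrt2\operatorname{dist}(u_0,\Omega),$$

where the second inequality uses the nonexpansiveness of $P_Q$.

For (2), the $2d+1$ vectors $Fu_t-v_t$, $0\le t\le2d$, have pairwise non-positive inner products by (3.7). By Lemma 2.3 one of them vanishes, and the sequence is constant from that index on. ∎

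Only a rough estimate of the operator norm is needed for the scaling in (1). If $\|F\|=\theta$, the same proof replaces $10\kappa$ by $(1+\theta^2)(4+\theta^{-2})\kappa$, and $\sqrt2$ by $\sqrt{1+\theta^2}$.

**Corollary 3.6.** *Consider problems (1.1) with $Q=(-\infty,0]^p$, that is, with $p$ linear inequalities.*

*(1) Algorithm 2 with $m\ge2p$ always finds a solution within $2p$ iterations.*

*(2) If $p\ge3137$, there is such a problem, with $C$ a polytope, on which Algorithm 1 needs $2^{\lfloor(p/3137)^{1/5}\rfloor}$ iterations to halve the initial distance, for every $m$.*

*(3) Algorithm 1 with $m=\infty$ always finds a solution within $2^p-1$ iterations.*

*Proof.* Parts (1) and (2) follow from Corollary 3.5 and Theorem 3.3. For (3), suppose that $s<t$ and that $r_s=(Fu_s)^+$ and $r_t=(Fu_t)^+$ have the same non-empty support. Then $\ell_s(u_t)=\langle r_s,r_t\rangle>0$, which contradicts $u_t\in S_s$. So each non-empty support occurs at most once. ∎

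By (3), the number $O(\log^5\kappa)$ of non-affine sets in Theorem 3.3 cannot be replaced by $o(\log\kappa)$. We have not determined the optimal power of the logarithm.

## 4. Worst-case Examples

We now prove the lower bound in Theorem 3.2 (2). It suffices to treat $K=\{0\}\subset\mathbb R$. Indeed, a proper closed affine set $K$ has a unit normal $\nu$ with $P_K0=\beta\nu$ for some $\beta\ge0$, and $(I-P_K)(s\nu)=(s-\beta)\nu$. The examples below transfer to $K$ by taking $F_jx=x_j\nu$ and translating $C$ by $(\beta,\dots,\beta)$.

In both examples, $H=\mathbb R^p$ carries an inner product $\langle x,y\rangle_B=x^\top By$ with $I\preceq B\preceq\kappa I$. The operator $F$ is the identity map into Euclidean $\mathbb R^p$, and $C$ is a cone generated by finitely many non-negative vectors. Then $\|F\|\le1$, $\Omega=\{0\}$, and (1.4) holds.

Intersecting with $S_t=\{x:u_t^\top x\le0\}$ removes exactly the generators whose supports meet the support of $u_t$. By Lemma 2.1 (1), a point $y$ of the remaining cone is the projection of $u_t$ provided that $\langle u_t-y,y\rangle_B=0$ and $\langle u_t-y,g\rangle_B\le0$ for each remaining generator $g$.

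If a run contracts exactly by a factor $\rho$ in each of at least $1/(2(1-\rho))$ consecutive steps, Bernoulli's inequality shows that its halving time satisfies

$$T\ge\frac1{2(1-\rho)}. \tag{4.1}$$

**Example 4.1.** Let $m<\infty$, and put

$$c=\frac{\kappa-1}{m+1},\qquad\rho=\frac c{1+c}=\frac{\kappa-1}{\kappa+m}.$$

Denote the standard basis of $\mathbb R^{2m+1}$ by $a_0,\dots,a_m,a'_0,\dots,a'_{m-1}$. Let $B$ be block diagonal. Its first block has entries $\delta_{ij}+c$. Its second block is tridiagonal, with diagonal entries $(\kappa+1)/2$ and adjacent entries $(\kappa-1)/4$. Then $I\preceq B\preceq\kappa I$.

Put $\alpha_{m-1}=1$, and define $\alpha_{m-2},\dots,\alpha_0>0$ successively by

$$\tfrac{\kappa-1}4\,\alpha_t\alpha_{t+1}=1+\tfrac{\kappa+1}2\,\alpha_{t+1}^2.$$

Let $C$ be generated by the $a_j$ and the vectors $w_j=a_j+\alpha_ja'_j$, $j<m$. Starting from $u_0=w_0$, we claim that

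$$u_t=w_t\quad(t<m),\qquad u_t=\rho^{t-m+1}a_{t\bmod(m+1)}\quad(t\ge m).$$

Along this sequence, $S_t$ removes the generators with index $t\bmod(m+1)$. There are three cases.

- For $t\le m-2$, the indices $j>t$ remain. Put $e=w_t-w_{t+1}$. Then $\langle e,a_j\rangle_B=-\delta_{j,t+1}$, and $\langle e,w_{t+1}\rangle_B=0$ by the choice of $\alpha_t$. For $j\ge t+2$ we have $\langle e,w_j\rangle_B=-\alpha_{t+1}\alpha_j\langle a'_{t+1},a'_j\rangle_B\le0$.
- For $t=m-1$, only $a_m$ remains, and $\langle w_{m-1}-\rho a_m,a_m\rangle_B=c-\rho(1+c)=0$.
- For $t\ge m$, only the index $(t+1)\bmod(m+1)$ remains. The same identity shows that $u_t-u_{t+1}$ is $B$-orthogonal to the generators with that index.

This proves the claim. By (4.1),

$$T_m(\kappa,K)\ge\frac{\kappa+m}{2(m+1)}\ge\frac\kappa{4m}. \tag{4.2}$$

When $m^3\le\kappa$, this run also gives equality in (3.6) for $k=m$ and $t\ge m$.

**Example 4.2.** Let $n\ge2$ be an integer, $\kappa\ge n^3+1$ and $2n-1\le m\le\infty$. Define $c_k=c_{-k}$ by

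$$|1+e^{i\theta}+\dots+e^{i(n-1)\theta}|^4=\sum_kc_ke^{ik\theta}.$$

Then $c_k=0$ for $|k|\ge2n-1$. The sequence $(c_k)$ is the autocorrelation of $\psi_j=(n-|j|)^+$, so $c_0-c_k=\frac12\sum_j(\psi_{j+k}-\psi_j)^2$. This gives

$$c_0=\frac{n(2n^2+1)}3,\qquad c_1=c_0-n,\qquad c_2=c_0-4n+3.$$

Put $\rho=c_1/(n+c_0)=1-3/(n^2+2)$. Convolution preserves log-concavity of finite positive sequences [7], so the ratios $c_{k+1}/c_k$ are non-increasing on the support of $(c_k)$. Since

$$\frac{c_2}{c_1}=1-\frac9{2n(n+1)}\le\rho,$$

we have $c_{k+1}\le\rho c_k$ for all $k\ge1$.

Take $p=n^2$, $C=\mathbb R^p_+$ with standard generators $a_0,\dots,a_{p-1}$, and $B_{ij}=\delta_{ij}+c_{i-j}/n$. The symbol of this Toeplitz matrix takes values in $[1,1+n^3]$, so $I\preceq B\preceq\kappa I$.

Starting from $u_0=a_0$, we claim that $u_t=\rho^ta_t$ for $t<p$. At step $t\le p-2$, the remaining generators have $j\ge t+1$ or $j\le t-m$, and

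$$n\langle a_t-\rho a_{t+1},a_j\rangle_B=\begin{cases}c_1-\rho(n+c_0)=0,&j=t+1,\\c_{j-t}-\rho c_{j-t-1}\le0,&j\ge t+2,\\0,&j\le t-m.\end{cases}$$

This proves the claim, and (4.1) gives

$$T_m(\kappa,K)\ge n^2/6. \tag{4.3}$$

To finish, let $\kappa\ge9$ and $n=\lfloor(\kappa-1)^{1/3}\rfloor$, so that $n\geq2$ and $\kappa^{1/3}/2\le n\le\kappa^{1/3}$. If $m\ge2n-1$, then (4.3) gives $T_m(\kappa,K)\ge\kappa^{2/3}/24$. If $m<2n-1$, then (4.2) gives the same bound. For $\kappa<9$ this bound is trivial. Together with (4.2), this completes the proof of Theorem 3.2.
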